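# The cost of a fixed diagonal matrix in global optimality conditions for quadratic minimization with box constraints

Claude

*Autonomous unpublished manuscript*

**Abstract** The sufficient global optimality condition of Jeyakumar, Rubinov and Wu involves a diagonal matrix, and each admissible matrix also gives a lower bound on the optimal value. We determine how much is lost when this matrix is chosen from the Hessian alone, before the linear term is known. Gaps are measured in the worst case over all linear terms. The benchmark is the best matrix for each linear term, that is, Shor's semidefinite relaxation. For Hessians of order $n\ge3$ with at most $r$ positive diagonal entries, the largest possible ratio of the two gaps is of order $r+\log\log n$. For binary constraints it is of order $\log\log n$. The minimum-trace convexification achieves these upper bounds. It follows that, for binary constraints, the worst-case gap of Shor's relaxation is a squared hereditary discrepancy up to a factor $O(\log\log n)$.

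**Keywords** Quadratic optimization · Global optimality conditions · Box constraints · Bivalent programs · Semidefinite relaxation · Hereditary discrepancy

**AMS subject classification** 90C20 · 90C22 · 90C26

## 1 Introduction

Fix a symmetric matrix $A$ of order $n\ge3$ and consider, for $a\in\mathbb R^n$, the problems

$$\text{(QP)}\qquad \operatorname{opt}(a):=\min\ f_a(x):=x^TAx+2a^Tx\quad\text{s.t.}\quad x\in\mathcal B:=[-1,1]^n .$$

Any box with non-empty interior can be rescaled to $\mathcal B$. Call a vector $q\ge0$ *admissible* if $A_q:=A+\operatorname{diag}(q)\succeq0$. Jeyakumar, Rubinov and Wu [1, Theorem 2.1], building on work of Beck and Teboulle [2], showed that $\bar x\in\mathcal B$ is a global minimizer if some admissible $q$ satisfies

$$\bar x_i(A\bar x+a)_i+q_i\le0\ \text{ when }|\bar x_i|=1,\qquad q_i=(A\bar x+a)_i=0\ \text{ when }|\bar x_i|<1. \tag{1}$$

Their matrix $\widehat Q$ is $-\operatorname{diag}(q)$. Condition (1) says exactly that $f_a(\bar x)$ equals the convex lower bound

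$$\ell(q,a):=\min_{x\in\mathcal B}\Big[f_a(x)-\sum_iq_i(1-x_i^2)\Big].$$

So $\operatorname{opt}(a)-\ell(q,a)$ measures the failure of (1) at a global minimizer.

The theorems of [1] let the diagonal matrix depend on all the data. Its corollaries use matrices built from $A$ alone, by means of the least eigenvalue and diagonal dominance. This suggests a question: *how much must be lost if the matrix is fixed before $a$ is known?* Put

$$\gamma(q):=\sup_a\,[\operatorname{opt}(a)-\ell(q,a)],\qquad \Gamma_{\rm fix}(A):=\inf_q\gamma(q),\qquad \Gamma(A):=\sup_a\inf_q\,[\operatorname{opt}(a)-\ell(q,a)],$$

where $q$ runs over the admissible vectors. Clearly $\Gamma\le\Gamma_{\rm fix}$.

Both ways of choosing $q$ have been studied. An admissible $q^*$ with the least sum of entries minimizes the maximal separation distance in the $\alpha$BB method [3]. Optimizing $q$ for each $a$ gives Shor's semidefinite bound [4, 5]. Anstreicher [6] proved that this bound dominates the $\alpha$BB bounds, and Dong [5] and Nohra, Raghunathan and Sahinidis [7] approach it with several adaptively chosen perturbations. The semidefinite gap of an individual binary problem is estimated in [8, 9]. Closest in spirit to our question, Boland et al. [10] found the sharp order $\sqrt n$ for the ratio of the McCormick gap to the convex hull gap of a bilinear function. We know of no earlier bound on $\Gamma_{\rm fix}/\Gamma$, even one depending on $n$.

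We prove that, if $A$ has at most $r$ positive diagonal entries, then

$$\gamma(q^*)\le C\,(r+\log\log n)\,\Gamma(A)$$

with an absolute constant $C$. We also prove that no rule for choosing $q$ from $A$ achieves a smaller order. The case $r=0$ includes concave, bilinear and bivalent problems. These statements compare worst cases over $a$; they do not compare the two bounds at an individual $a$. Our constant $C$ is very large, and we have not tried to reduce it.

The proof expresses both gaps through unbiased random rounding. If $\Gamma$ is small, every semidefinite solution can be rounded cheaply. Rounding a coordinate of variance $\eta$ gives an error of mean absolute value at most $\eta$, whereas the relaxation allows $\sqrt\eta$. We exploit this difference to lower variances from $\eta$ to about $\eta^{3/2}$ at cost $O(\Gamma)$. Repeating the step produces the double logarithm.

Section 2 proves the upper and lower bounds for (QP). Section 3 treats binary constraints, and Sect. 4 lists some open questions.

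## 2 Fixed diagonal matrices and quadratic minimization

We first fix notation. The vector of ones is $e$, the unit vectors are $e_i$, and $e_S$ is the indicator vector of a set $S$. We write $w(S)=\sum_{i\in S}w_i$, $\|x\|_w^2=\sum_iw_ix_i^2$ and $\langle A,X\rangle=\operatorname{tr}(AX)$. The letters $c$ and $C$ denote positive absolute constants, which may change between occurrences.

For $s\ge0$, semidefinite duality gives

$$h(s):=\min\{\langle A,X\rangle: X\succeq0,\ X_{ii}\le s_i\}=\sup\{-q^Ts: q\text{ admissible}\}.$$

For admissible $q$, let

$$h_q(s):=h(s)+q^Ts=\min\Big\{\langle A_q,X\rangle+\sum_iq_i(s_i-X_{ii}): X\succeq0,\ X_{ii}\le s_i\Big\}. \tag{2}$$

This function is non-negative, convex, positively homogeneous and lower semicontinuous. Moreover $h_{q^*}(e)=0$.

A *rounding* of $m\in\mathcal B$ is a finitely supported random point $x\in\mathcal B$ with $\mathbb Ex=m$. Its *error* is $\xi=x-m$. Put $s(m)_i=1-m_i^2$. A convex function on $[-1,1]$ lies below its chord, so

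$$|\xi_i|\le2,\qquad \mathbb E\xi_i^2\le s(m)_i,\qquad \mathbb E|\xi_i|\le s(m)_i. \tag{3}$$

Taking minima over all roundings of $m$, define

$$v_q(m):=\min\mathbb E\Big[\xi^TA_q\xi+\sum_iq_i(1-x_i^2)\Big]=\min\mathbb E\,\xi^TA\xi+q^Ts(m).$$

The choice $X=\mathbb E\xi\xi^T$ in (2) shows that $h_q(s(m))\le v_q(m)$. Finally, let

$$K:=\max_{S\subseteq\{1,\dots,n\}}h_{q^*}(e_S).$$

**Proposition 2.1.** *For every admissible $q$,*

$$\gamma(q)=\sup_{m\in\mathcal B}v_q(m),\qquad \Gamma=\sup_{m\in\mathcal B}\,[v_q(m)-h_q(s(m))].$$

*Moreover, $K\le\gamma(q^*)\le K+\Gamma$ and $\gamma(q^*)\le2\Gamma_{\rm fix}$.*

*Proof* The convex envelope of $x^TAx$ on $\mathcal B$ is $\varphi(m)=m^TAm+v_q(m)-q^Ts(m)$. It is lower semicontinuous, and the Fenchel–Moreau theorem gives $\varphi(m)=\sup_a[\operatorname{opt}(a)-2a^Tm]$. Hence, for any function $\psi$ on $\mathcal B$,

$$\sup_a\Big[\operatorname{opt}(a)-\inf_m\big(\psi(m)+2a^Tm\big)\Big]=\sup_m\,[\varphi(m)-\psi(m)].$$

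Taking $\psi(m)=m^TAm-q^Ts(m)$ gives the first formula. By the minimax theorem, $\sup_q\ell(q,a)$ corresponds to $\psi(m)=m^TAm+h(s(m))$, which gives the second.

By convexity, $K$ is the maximum of $h_{q^*}$ on $[0,1]^n$. So $K\le\gamma(q^*)\le K+\Gamma$. For $s=s(m)$ and admissible $q$,

$$v_{q^*}(m)-v_q(m)=(q^*-q)^Ts\le(q-q^*)^T(e-s)\le h_q(e-s)\le\gamma(q).$$

Thus $\gamma(q^*)\le2\gamma(q)$. □

In particular, for admissible $q$, every $m\in\mathcal B$ has a rounding with

$$\mathbb E\Big[\xi^TA_q\xi+\sum_iq_i(1-x_i^2)\Big]\le h_q(s(m))+\Gamma. \tag{4}$$

We shall bound $K$ by applying (4) at random points $m$. For this we need a form of the standard contraction principle [11, 12], whose short proof we recall.

**Lemma 2.1.** *Let $W=\operatorname{diag}(w)$ with $w\ge0$, let $Y$ be a matrix with $n$ rows, let $\phi_i:\mathbb R\to\mathbb R$ be 1-Lipschitz, and let $\lambda_k>0$. For independent uniform signs $\epsilon_i$,*

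$$\mathbb E\sup_{z\in[-2,2]^n}\Big[\sum_i\epsilon_i\phi_i\big((Y^TWz)_i\big)-\sum_kw_k\lambda_k|z_k|\Big]\le6\sum_k\frac{w_k}{\lambda_k^3}\Big(\sum_iY_{ki}^2\Big)^2.$$

*Proof* For one sign $\epsilon$, bounded functions $b,u$ and a 1-Lipschitz $\phi$,

$$2\,\mathbb E\sup_z[b+\epsilon\phi(u)]\le\sup_{z,z'}\big[b(z)+b(z')+|u(z)-u(z')|\big]=2\,\mathbb E\sup_z[b+\epsilon u].$$

Applying this to one sign at a time replaces every $\phi_i$ by the identity. The supremum then equals $2\sum_kw_k(|Z_k|-\lambda_k)_+$, where $Z=Y\epsilon$. Now use $(|Z_k|-\lambda_k)_+\le Z_k^4/\lambda_k^3$ and $\mathbb EZ_k^4\le3(\sum_iY_{ki}^2)^2$. □

Let $S,T$ be a partition of $\{1,\dots,n\}$, and put

$$\mathcal D(\eta):=\{s: s_i=1\ (i\in S),\ \ 0\le s_k\le\eta\ (k\in T)\}.$$

In the next two lemmas we assume that $q>0$ and $N:=A_q\succ0$. The following convex problem seeks a cheap way to move each coordinate in $S$ by about one unit while disturbing the others little. For $\tau,\eta\in(0,1]$, let

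$$F(\tau,\eta):=\min_{u_i\in\mathbb R^n,\ d_i\in\mathbb R}\ \sum_{i\in S}\big(u_i^TNu_i+q_id_i^2\big)\quad\text{s.t.}\quad\sum_{i\in S}\big(u_i-(1-d_i)e_i\big)_k^2\le\begin{cases}\tau,&k\in S,\\ \eta,&k\in T.\end{cases} \tag{5}$$

For multipliers $w\ge0$, put $W=\operatorname{diag}(w)$, $V=(N+W)^{-1}W$ and $M=W-WV$. The matrix $WV$ is symmetric. Also $x^TMx=\min_y\{y^TNy+\|x-y\|_w^2\}$, with minimizer $y=Vx$. Therefore

$$0\preceq M\preceq N,\qquad M\preceq W,\qquad \|x-Vx\|_w^2\le x^TNx,\qquad \|Vx\|_w^2\le x^TWVx\le\|x\|_w^2. \tag{6}$$

The last chain uses $x^TWVx=(Vx)^T(N+W)Vx$. Note that $M_{ii}=w_i(1-V_{ii})$.

The Lagrangian of (5) has the unique minimizer

$$d_i=\frac{M_{ii}}{M_{ii}+q_i},\qquad u_i=(1-d_i)Ve_i, \tag{7}$$

and $q_id_i\le\min\{M_{ii},q_i\}$. The point $u_i=e_i$, $d_i=0$ is strictly feasible. Hence

$$F(\tau,\eta)=\max_{w\ge0}\Big[\sum_{i\in S}q_id_i-\tau w(S)-\eta w(T)\Big], \tag{8}$$

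and (7) solves (5) when $w$ is optimal.

**Lemma 2.2.** *If $0<\eta\le1$ and $s\in\mathcal D(\eta)$, then $F(0.999,\eta^{3/2})\le h_q(s)+\Gamma$.*

*Proof* Fix $w\ge0$ and put

$$G=h_q(s)+\Gamma,\qquad S_0=\{i\in S:q_i\ge w_i/2\},\qquad D=\sum_{i\in S_0}w_iV_{ii}.$$

Let $m_i=\epsilon_i/2$ on $S$, with independent uniform signs, and let $m_k=(1-3s_k/4)^{1/2}$ on $T$. Then $s(m)=3s/4$. For each choice of signs take a rounding satisfying (4); the left side of (4) is then at most $G$.

For $i\in S$ we have $\epsilon_i\sin(\pi\xi_i)=-\cos(\pi x_i)\ge1-5(1-x_i^2)$. With (6), this gives

$$w(S_0)-10G\le\mathbb E\sum_{i\in S_0}w_i\epsilon_i\sin(\pi\xi_i)\le\pi\sqrt{w(S)G}+\mathbb E\sum_{i\in S_0}w_i\epsilon_i\sin\big(\pi(V\xi)_i\big). \tag{9}$$

Let $\nu_k=\sum_{i\in S_0}V_{ki}^2$, so that $\sum_kw_k\nu_k\le D$ by (6). Let $\eta_k=1$ on $S$ and $\eta_k=\eta$ on $T$, so that $\mathbb E|\xi_k|\le\eta_k$ by (3).

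Apply Lemma 2.1 to the columns of $V$ indexed by $S_0$, with $\phi_i(t)=(w_i/\pi)\sin(\pi t/w_i)$, or $\phi_i=0$ if $w_i=0$. It bounds the last term of (9) by $\pi\sum_kw_k(6\nu_k^2\lambda_k^{-3}+\lambda_k\eta_k)$. Letting $\lambda_k\downarrow\nu_k^{1/2}\eta_k^{-1/4}$, we obtain the bound

$$7\pi\sum_kw_k\eta_k^{3/4}\nu_k^{1/2}\le7\pi\sqrt{\big(w(S)+\eta^{3/2}w(T)\big)D}.$$

The inequality $\sqrt{yz}\le y/4+z$ now turns (9) into

$$w(S_0)\le20G+\tfrac12w(S)+\tfrac14\eta^{3/2}w(T)+500D.$$

Hence $w(S)/1000\le D+\frac12w(S\setminus S_0)+G+\eta^{3/2}w(T)$. It follows that

$$\sum_{i\in S}q_id_i\le w(S)-D-\tfrac12w(S\setminus S_0)\le0.999\,w(S)+\eta^{3/2}w(T)+G.$$

Since $w$ was arbitrary, (8) completes the proof. □

Next we replace $0.999$ by the small constant $\tau_0:=3^{-21}$. We use random restriction and symmetrization, in the manner of the estimates for random submatrices in [13].

**Lemma 2.3.** *For $0<\eta\le1$, we have $F(\tau_0,\eta)\le C\,(F(0.999,\eta)+\Gamma)$.*

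*Proof* Let $\tau\in[\tau_0,0.999]$, let $w$ be optimal in (8), and put $F=F(\tau,\eta)$ and $G=F+\Gamma$. We claim that

$$w(S)\le C_0G \tag{10}$$

for an absolute constant $C_0$. By (8), $F\le F(\tau',\eta)+(\tau'-\tau)w(S)$. So the claim gives $F+\Gamma\le2(F(\tau',\eta)+\Gamma)$ whenever $0\le\tau'-\tau\le1/(2C_0)$. A bounded number of such steps proves the lemma.

To prove (10), let $\kappa=10^{-4}$ and $S_1=\{i\in S:d_i\le\kappa\}$. We may assume that $F/\kappa\le\tau_0w(S)/2$, since otherwise (10) holds. By (8), $\sum_Sq_id_i\ge\tau_0w(S)$. The indices outside $S_1$ contribute at most $\sum_Sq_id_i^2/\kappa\le F/\kappa$ to this sum. Therefore $\sum_{S_1}M_{ii}\ge\tau_0w(S)/2$.

For $i\in S_1$, feasibility gives $(1-d_i)^2(1-V_{ii})^2\le0.999$. So $V_{ii}\ge\kappa$, which forces $w_i>0$ and then $V_{ii}\le1$. Thus

$$\Delta:=\frac18\sum_{i\in S_1}M_{ii}V_{ii}^2\ge\frac{\kappa^2\tau_0}{16}\,w(S).$$

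Put $\nu_k=\sum_{i\in S_1}V_{ki}^2$. Feasibility and (6) give

$$\nu_k\le1+(1-\kappa)^{-2}\le4,\qquad\sum_kw_k\nu_k\le w(S),\qquad\sum_{k\ne i}w_kV_{ki}^2\le V_{ii}M_{ii}. \tag{11}$$

Define $\delta$ by $40\sqrt\delta=\kappa^2\tau_0/256$, and let $p=\delta^4$. Note that $\delta<\kappa$. Form $R\subseteq S_1$ by taking each index independently with probability $p$, and let $\chi_i$ indicate that $i\in R$. Let $s$ be the diagonal of

$$X=\frac18\sum_{i\in R}(Ve_i)(Ve_i)^T.$$

Then $s_k\le1/2$, and $\mathbb E\sum_kw_ks_k\le pw(S)$. Also $h_q(s)\le\langle N,X\rangle\le F$ by (7).

Put $m_k=\sigma_k\sqrt{1-s_k}$, with further independent uniform signs $\sigma_k$. For each $(R,\sigma)$ take a rounding satisfying (4). By (6) and the Cauchy–Schwarz inequality for $M$,

$$\sqrt{pw(S)G}\ \ge\ \mathbb E\sum_{i\in R}\xi_i(M\xi)_i=\mathbb E\sum_{i\in R}M_{ii}\xi_i^2-\mathbb E\sum_{i\in R}\sum_{k\ne i}w_kV_{ki}\xi_i\xi_k. \tag{12}$$

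We estimate three kinds of terms on the right.

*Case 1: diagonal terms.* On $S_1$ we have $M_{ii}\le q_i$, and on $R$ we have $s_i\ge V_{ii}^2/8$. Given $(R,\sigma)$, the mean of $\xi_i^2$ is $s_i-\mathbb E(1-x_i^2)$. By (4), these terms total at least $p\Delta-G$.

*Case 2: $k\ne i$ and $|V_{ki}|>\delta$.* Condition on $(R,\sigma)$. If $\sigma_i=1$ and $\sigma_k=-1$, then $(1-x_i)(1+x_k)\ge0$ gives

$$\mathbb E\xi_i\xi_k\le(1-|m_i|)(1-|m_k|)\le s_is_k\le\tfrac12\sqrt{s_is_k}.$$

By symmetry this upper bound holds whenever the two signs differ, and the corresponding lower bound holds whenever they agree. In all cases $|\mathbb E\xi_i\xi_k|\le\sqrt{s_is_k}$. Averaging over the signs gives

$$\big|\mathbb E[\xi_i\xi_k\mid R]\big|\le\tfrac34\sqrt{s_is_k}.$$

Conditioning on $i\in R$ and using Cauchy–Schwarz,

$$\mathbb E\big[\chi_i\sqrt{s_is_k}\big]\le\frac p8\sqrt{(V_{ii}^2+4p)(V_{ki}^2+4p)}\le\frac p8(1+4\delta^2)V_{ii}|V_{ki}|.$$

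By (11), these terms total at most $\frac34(1+4\delta^2)p\Delta\le\frac78p\Delta$ in absolute value.

*Case 3: $|V_{ki}|\le\delta$.* Let $Y$ consist of the columns of $V$ indexed by $S_1$, with all entries of absolute value above $\delta$ replaced by zero. This removes the entries $V_{ii}$ too. Put $\psi_i(z)=|(Y^TWz)_i|$. The terms of this case total at most $2\,\mathbb E\sum_i\chi_i\psi_i(\xi)$ in absolute value. We split $\chi_i=p+(\chi_i-p)$.

Let $y$ be a sign vector on $S_1$, extended by zero. By (6), $\|Vy\|_w\le\sqrt{w(S)}$. The removed entries contribute at most $\nu_k/\delta$ to coordinate $k$. So (11) gives $\|Yy\|_w\le3\sqrt{w(S)}/\delta$. Since $\sum_i\psi_i(\xi)=\max_y\xi^TWYy$ and $\mathbb E\|\xi\|_w^2\le pw(S)$,

$$p\,\mathbb E\sum_i\psi_i(\xi)\le3\delta\,pw(S)\le\sqrt\delta\,pw(S).$$

Next let $\Phi(z)=\sqrt\delta\sum_kw_k|z_k|$, and let $\chi'$ be an independent copy of $\chi$. By Jensen's inequality,

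$$\mathbb E\sum_i(\chi_i-p)\psi_i(\xi)\le\mathbb E\Phi(\xi)+\mathbb E\sup_{z\in[-2,2]^n}\Big[\sum_i(\chi_i-\chi_i')\psi_i(z)-\Phi(z)\Big].$$

The first term is at most $\sqrt\delta\,pw(S)$ by (3). In the second, $\chi_i-\chi'_i$ has the law of $\epsilon_i\beta_i$, where $\beta_i=|\chi_i-\chi_i'|$ and the $\epsilon_i$ are new independent signs. We have

$$\mathbb E\Big(\sum_i\beta_iY_{ki}^2\Big)^2\le4p^2\nu_k^2+2p\delta^2\nu_k\le3p\delta^2\nu_k.$$

Lemma 2.1, applied conditionally on $\beta$ with $\lambda_k=\sqrt\delta$, bounds the second term by $18\sqrt\delta\,pw(S)$. So the terms of Case 3 total at most $40\sqrt\delta\,pw(S)$ in absolute value.

Substituting the three estimates in (12), we get

$$\sqrt{pw(S)G}+G\ \ge\ \frac{p\Delta}8-40\sqrt\delta\,pw(S)\ \ge\ \frac{p\kappa^2\tau_0}{256}\,w(S).$$

Since $p,\kappa,\tau_0$ are absolute constants, (10) follows. □

The two lemmas allow us to reduce the variances on $T$ while keeping those on $S$ fixed.

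**Proposition 2.2.** *Let $q$ be any admissible vector, and let $S,T$ be any partition.*

1°. *If $h_q(e)=0$, then $\min_{\mathcal D(3\tau_0)}h_q\le C\Gamma$.*

2°. *If $0<\eta\le1$ and $h_q$ vanishes at a point of $\mathcal D(\eta)$, then $\min_{\mathcal D(3\eta^{3/2})}h_q\le C\Gamma$.*

*Proof* Consider (5) for the vector $q+te$, where $t>0$. On $[0,1]^n$ we have $h_q\le h_{q+te}\le h_q+tn$. We first show that

$$\min_{\mathcal D(3\eta')}h_{q+te}\le3F(\tau_0,\eta')\qquad(0<\eta'\le1). \tag{13}$$

Let $(u_i,d_i)$ be optimal. For $k\in S$ we have $(u_k)_k+d_k\ge0.9$, so $(u_k)_k^2+d_k^2\ge0.4$. Hence the map

$$\rho_k\mapsto\frac{1-\sum_{i\in S\setminus\{k\}}\rho_i(u_i)_k^2}{(u_k)_k^2+d_k^2}\qquad(k\in S)$$

sends $[0,3]^S$ into itself, and it has a fixed point $\rho$. Put $X=\sum_i\rho_iu_iu_i^T$. Then $X_{kk}=1-\rho_kd_k^2$ on $S$, and $X_{kk}\le3\eta'$ on $T$. Using $X$ in (2), with $s_k=1$ on $S$ and $s_k=X_{kk}$ on $T$, proves (13).

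1°. Apply Lemmas 2.2 and 2.3 to the partition whose first part is $\{1,\dots,n\}$. From the resulting solution of (5), keep only the pairs $(u_i,d_i)$ with $i\in S$. This shows that $F(\tau_0,\tau_0)\le C(tn+\Gamma)$ for the given partition.

2°. The same lemmas give $F(\tau_0,\eta^{3/2})\le C(tn+\Gamma)$ directly.

In both cases, apply (13) and let $t\downarrow0$. □

We can now prove the upper bound.

**Theorem 2.1.** *Let $A$ have order $n\ge3$ and at most $r$ positive diagonal entries. Let $q^*$ minimize $e^Tq$ over the admissible vectors. Then*

$$\Gamma(A)\le\Gamma_{\rm fix}(A)\le\gamma(q^*)\le C\,(r+\log\log n)\,\Gamma(A).$$

*Proof* By Proposition 2.1 it suffices to bound $K$, and we may assume that $K>0$. Let $P=A_{q^*}$. For each $i$,

$$\min\{P_{ii},q_i^*\}=h_{q^*}(e_i)\le K. \tag{14}$$

Choose $S$ with $h_{q^*}(e_S)=K$, let $T$ be its complement, and put $g(\eta)=\min_{\mathcal D(\eta)}h_{q^*}$. By (2),

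$$g(\eta)=\min\Big\{\langle P,X\rangle+\sum_{i\in S}q_i^*(1-X_{ii}): X\succeq0,\ X_{ii}\le1\ (i\in S),\ X_{kk}\le\eta\ (k\in T)\Big\}. \tag{15}$$

The function $g$ is non-negative and non-increasing. By lower semicontinuity, $g(\eta)\to g(0)=K$ as $\eta\downarrow0$. With $\eta_0=3^{-20}$, Proposition 2.2(1°) gives $g(\eta_0)\le C\Gamma$.

1°. We show that

$$g(\eta^{6/5})\le g(\eta)+\eta^{1/6}K+C\Gamma\qquad(0<\eta\le\eta_0). \tag{16}$$

Problem (15) at $\zeta=\eta^{5/6}$ is strictly feasible. Let $\mu\ge0$ be optimal multipliers of its diagonal constraints. Put $q=\mu$ on $S$ and $q=q^*+\mu$ on $T$. Dual feasibility says that $q$ is admissible. With $\alpha=q^*(S)-\mu(S)$ and $\beta=\mu(T)$, duality gives

$$g(t)\ge\alpha-t\beta\quad(t\ge0),\qquad g(\zeta)=\alpha-\zeta\beta.$$

In particular $\zeta\beta\le\alpha\le K$, and so $\alpha\le g(\eta)+\eta\beta\le g(\eta)+\eta^{1/6}K$.

By complementary slackness, $h_q$ vanishes at a point of $\mathcal D(\zeta)$. Since $3\zeta^{3/2}\le\eta^{6/5}$, Proposition 2.2(2°) gives $s'\in\mathcal D(\eta^{6/5})$ with $h_q(s')\le C\Gamma$. Then

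$$h_{q^*}(s')=h_q(s')+(q^*-q)^Ts'\le C\Gamma+\alpha,$$

which proves (16).

2°. We show that the term $C\Gamma$ is needed only at a few scales. Let

$$|x|_*^2=x^TPx/K+\sum_{i\in S}x_i^2.$$

Each $y\in\mathbb R^T$ has a unique extension $\hat y\in\mathbb R^n$ minimizing this seminorm. The extension is linear in $y$, and $|\hat y|_*^2=y^T\Sigma y$ with $0\preceq\Sigma\preceq P_{TT}/K$.

If $A_{kk}\le0$, then $P_{kk}\le K$ by (14). The principal submatrix of $P/K$ on such indices therefore has norm at most $n$. Hence at most $r$ eigenvalues of $\Sigma$ exceed $n$.

Suppose that $\eta\le(7n)^{-18}$ and that $\Sigma$ has no eigenvalue in $[\eta^{-1/2},\eta^{-2}]$. We claim that

$$g(\eta^{6/5})\le g(\eta)+\eta^{1/6}K. \tag{17}$$

Let $X$ solve (15), and let $z$ be a random vector with $\mathbb Ezz^T=X$. Then $\langle P,X\rangle\le K$ and $\mathbb E|z|_*^2\le n+1$. Write $z_T=y+y'$, where $y$ lies in the span of the eigenvectors of $\Sigma$ below the excluded interval and $y'$ in the span of those above it. With $\theta=\sqrt n\,\eta^{1/4}\le1$,

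$$\mathbb E|\hat y|_*^2\le\theta^2,\qquad\mathbb E\|y'\|^2\le(n+1)\eta^2\le\eta^{6/5}.$$

Let $X'$ be the second moment matrix of $(z-\hat y)/(1+\theta)$. The triangle inequality in $L^2$ shows that $X'$ is feasible for $g(\eta^{6/5})$, and that

$$\langle P,X'\rangle\le\langle P,X\rangle+3\theta K,\qquad X'_{ii}\ge X_{ii}-4\theta\quad(i\in S).$$

For each $i\in S$ with $X'_{ii}<X_{ii}$ and $P_{ii}\le q_i^*$, raise $X'_{ii}$ to $X_{ii}$. By (14), each diagonal deficit then costs at most $4\theta K$ in (15), whether or not it was filled. So the objective increases by at most $7n\theta K\le\eta^{1/6}K$. This proves (17).

3°. Put $\eta_j=\eta_0^{(6/5)^j}$. Then $\sum_j\eta_j^{1/6}<1/2$. Only $O(\log\log n)$ indices have $\eta_j>(7n)^{-18}$. For the other indices, the interval $[\eta_j^{-1/2},\eta_j^{-2}]$ lies above $n$. Each eigenvalue belongs to at most eight of these intervals, since $(6/5)^8>4$.

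Thus (17) holds at all but $O(\log\log n)+8r$ of the points $\eta_j$, and (16) holds at all of them. Summing over $j$ gives

$$K\le C(r+\log\log n)\Gamma+K/2,$$

which completes the proof. □

Condition (1) is shown in [1] to be necessary for convex problems and for separable problems. The case $\Gamma=0$ of Theorem 2.1 gives a converse.

**Corollary 2.1.** *The following statements are equivalent.*

1°. *For every $a$, condition (1) holds at some global minimizer with some admissible $q$.*

2°. *For every $a$, condition (1) holds at every global minimizer with $q=q^*$.*

3°. *After a permutation of the variables, $A$ is the direct sum of a positive semi-definite matrix and a diagonal matrix, either of which may be absent.*

*Proof* Statement 1° gives $\Gamma=0$, hence $\gamma(q^*)=0$, which is 2°. Statement 2° gives $K=0$. By (14), row $i$ of $A_{q^*}\succeq0$ then vanishes whenever $q_i^*>0$, which yields 3°. Finally, 3° implies 1° by [1, Corollaries 2.1 and 2.2], applied to the two blocks. □

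We turn to lower bounds. The matrices below couple $k$ concave directions to the remaining variables with very different strengths. The relaxation then loses on essentially one direction at a time, whereas a fixed $q$ loses an amount proportional to $k$.

**Proposition 2.3.** *For each $k\ge3$ there are*

1°. *a matrix of order $2k$ with $k$ positive diagonal entries, and*

2°. *a matrix of order at most $\exp(\exp(Ck))$ with zero diagonal,*

*each satisfying $\Gamma\le4$ and $\Gamma_{\rm fix}\ge(k-2)/2$.*

*Proof* Let $U$ be the $k\times k$ matrix with $U_{il}=l^{i-1}$. For a non-empty set $J$ of columns, let $U_J$ be the submatrix on these columns and the first $|J|$ rows. It is a non-singular integer Vandermonde matrix. By Cramer's rule, $\Lambda=(4k)^{k^2}$ bounds the absolute row sums of $U$ and of every $U_J^{-1}$. Put

$$c_i=\Lambda^{4^{k-i+2}},\qquad\theta_i=4\Lambda/c_i\qquad(1\le i\le k).$$

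Thus $c_i=c_{i+1}^4$ and $c_k=\Lambda^{16}$.

Take variables $x_1,\dots,x_k$, indexed by $S$, and $k$ further groups of $b$ variables each, indexed together by $T$. Let $y_l(x)$ be the average of group $l$. Define $P\succeq0$ by

$$x^TPx=\sum_{i=1}^k\big(x_i+c_i(Uy(x))_i\big)^2,$$

and let $A=P-\operatorname{diag}(q^0)$, with the following choices.

- For 1°, take $b=1$ and $q^0=e_S$.
- For 2°, take $b=(k\Lambda c_1)^2$ and let $q^0$ be the diagonal of $P$. Then $\sum_{\iota\in T}P_{\iota\iota}\le1$.

The orders and diagonals are as stated, and $A_{SS}=0$ in both cases.

Fix $m\in\mathcal B$, let $s=s(m)$, and let $t_l$ be the average of $s$ on group $l$. Let $j$ be the largest index such that at least $j$ groups have $t_l\ge\theta_j$, or $j=0$ if there is none. Let $J$ consist of $j$ groups with the largest $t_l$. Then $t_l\ge\theta_j$ on $J$, and $t_l<\theta_{j+1}$ off $J$. We show that

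$$v_{q^0}(m)\le\sum_{i=j+1}^ks_i+2,\qquad h_{q^0}(s)\ge\sum_{i=j+2}^ks_i-1. \tag{18}$$

For the first inequality, round $m_1,\dots,m_k$ independently to $\pm1$. Put $y_J=-U_J^{-1}(\xi_i/c_i)_{i\le j}$, and $y_l=0$ off $J$. On $J$ we have $|y_l|\le2\Lambda/c_j\le t_l/2$. In each group $l\in J$ set $x_\iota=m_\iota+s_\iota y_l/t_l$, and in the other groups set $x_\iota=m_\iota$. Since $s_\iota/2\le1-|m_\iota|$, this is a rounding of $m$, and $y(\xi)=y$.

The first $j$ squares in $\xi^TP\xi$ vanish. For $i>j$, the variable $\xi_i$ is independent of $y$. Moreover $y=0$ if $j=0$, and otherwise $|c_i(Uy)_i|\le2\Lambda^2c_{j+1}/c_j\le k^{-1/2}$. So the $i$th square has mean at most $s_i+1/k$.

In case 2°, finally round the coordinates in $T$ to $\pm1$, conditionally independently and without bias. This adds at most $\sum_TP_{\iota\iota}\le1$. In both cases the terms $q^0_i(1-x_i^2)$ vanish, and the first inequality follows.

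For the second inequality we may assume that $j\le k-2$ and $h_{q^0}(s)\le k$. Since $A_{SS}=0$, problem (2) has a solution with $X_{ii}=s_i$ on $S$. Let $z$ have second moment matrix $X$, put $y=y(z)$, and let $\|\cdot\|$ denote the $L^2$ norm of a random variable. Put

$$\omega=\sqrt{\theta_{j+1}}=2\sqrt\Lambda/c_{j+2}^2.$$

Off $J$ we have $\|y_l\|\le\sqrt{t_l}\le\omega$. Since $\mathbb Ez^TPz\le k$, for $i\le j$ we have $\|(Uy)_i\|\le(1+\sqrt k)/c_j\le\Lambda\omega$. Solving for $y_J$ shows that $\|y_l\|\le2\Lambda^2\omega$ for all $l$. Hence, for $i\ge j+2$,

$$c_i\|(Uy)_i\|\le2\Lambda^3\omega\,c_{j+2}\le4\Lambda^{-12}\le\frac1{2k}.$$

So the $i$th square in $z^TPz$ has mean at least $s_i-1/k$. This proves (18), and Proposition 2.1 gives $\Gamma\le4$.

At $m=0$ we have $j=k$, so $h_{q^0}(e)\le v_{q^0}(0)\le2$. Also $h_{q^0}(e_S)=k$. The expression $h_q(e_S)+h_q(e_T)-h_q(e)$ does not depend on $q$. Therefore every admissible $q$ satisfies

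$$2\gamma(q)\ge h_q(e_S)+h_q(e_T)-h_q(e)\ge k-2.\qquad\square$$

**Theorem 2.2.** *Let $n\ge3$ and $0\le r\le n$. Then*

$$c\,(r+\log\log n)\le\sup_A\frac{\Gamma_{\rm fix}(A)}{\Gamma(A)}\le C\,(r+\log\log n),$$

*where $A$ ranges over the symmetric matrices of order $n$ with at most $r$ positive diagonal entries and $\Gamma(A)>0$.*

*Proof* The upper bound is Theorem 2.1. That theorem also shows that the matrices of Proposition 2.3 have $\Gamma>0$. By Proposition 2.1, adding zero rows and columns preserves $\Gamma$ and does not decrease $\Gamma_{\rm fix}$.

If $r+\log\log n$ is large, use the better of Proposition 2.3(1°) with $k=\lfloor r/2\rfloor$ and Proposition 2.3(2°) with $k=\lfloor c\log\log n\rfloor$. If it is bounded, take any non-zero matrix with zero diagonal. Such a matrix has $K>0$ by the proof of Corollary 2.1. Hence $\Gamma>0$, and its ratio is at least one. □

## 3 Bivalent quadratic programs

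We now apply these results to the problems

$$\text{(BQP)}\qquad\min\ x^TAx+2a^Tx\quad\text{s.t.}\quad x\in\{-1,1\}^n.$$

The condition in [1, Theorem 3.1] allows every diagonal matrix $Q$ with $A-Q\succeq0$, without a sign restriction. The corresponding lower bound is

$$\min_{x\in\mathcal B}\ x^T(A-Q)x+2a^Tx+\operatorname{tr}Q.$$

Define $\gamma^{\rm B}(Q)$, $\Gamma^{\rm B}_{\rm fix}(A)$ and $\Gamma^{\rm B}(A)$ from this bound as in Sect. 1. Let $Q^*$ maximize $\operatorname{tr}Q$ among these matrices.

**Theorem 3.1.** *For every symmetric $A$ of order $n\ge3$,*

$$\Gamma^{\rm B}(A)\le\gamma^{\rm B}(Q^*)\le C\log\log n\cdot\Gamma^{\rm B}(A).$$

*For every $n\ge3$, some $A$ satisfies $\Gamma^{\rm B}_{\rm fix}(A)\ge c\log\log n\cdot\Gamma^{\rm B}(A)>0$.*

*Proof* Subtracting the diagonal of $A$ from both $A$ and $Q$ changes none of the gaps. So assume that $A$ has zero diagonal. Then $A-Q\succeq0$ forces $Q=-\operatorname{diag}(q)$ with $q\ge0$. Also $f_a$ is affine in each variable, so (BQP) and (QP) have the same value. Now apply Theorems 2.1 and 2.2 with $r=0$. □

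For $P\succeq0$, let

$$H(P):=\max_S\ \min_{x\in\{-1,1\}^S}x^TP_{SS}x.$$

If $P$ is the Gram matrix of $b_1,\dots,b_n$, then $H(P)=\max_S\min_\pm\|\sum_{i\in S}\pm b_i\|^2$. This is the square of their unnormalized hereditary $\ell_2$-discrepancy; see [14] for spectral estimates of it.

**Corollary 3.1.** *For every diagonal $Q$ with $A-Q\succeq0$,*

$$H(A-Q)\le\gamma^{\rm B}(Q)\le\tfrac43H(A-Q). \tag{19}$$

*Consequently, for $n\ge3$,*

$$\frac{c\,H(A-Q^*)}{\log\log n}\le\Gamma^{\rm B}(A)\le\tfrac43H(A-Q^*),$$

*and the order $\log\log n$ cannot be reduced.*

*Proof* Assume again that $A$ has zero diagonal, and write $P=A-Q=A_q$. A rounding of $m=e-e_S$ has zero error off $S$. Since the form $x^TAx$ is affine in each variable, $v_q(m)\ge\min_{x\in\{-1,1\}^S}x^TP_{SS}x$. This gives the left side of (19).

For the right side we use the digit-by-digit rounding of Lovász, Spencer and Vesztergombi [15], with random signs. Let $m\in2^{-j}\mathbb Z^n\cap\mathcal B$ with $j\ge1$. Take a best sign vector $x$ on the set of coordinates that are odd multiples of $2^{-j}$, and add $\pm2^{-j}x$ with equal probabilities. Repeat for $j-1,\dots,1$. Then take one step of size one on the coordinates equal to zero.

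The result is a vertex with mean $m$, and the increments are martingale differences. Hence $v_q(m)\le\sum_{i\ge0}4^{-i}H(P)=\frac43H(P)$. Lower semicontinuity extends this to all $m$. The remaining assertions follow from Theorem 3.1. □

The explicit matrices proposed in [1] do not share the guarantee of Theorem 3.1, as the next example shows.

**Example 3.1.** Let $A=ee^T-(n-1)e_1e_1^T$. The choice $Q=-(n-1)e_1e_1^T$ gives $H(A-Q)=1$, so $\Gamma^{\rm B}_{\rm fix}(A)\le4/3$.

The matrices of [1, Corollary 3.1] are $Q_\lambda=\lambda\bar A+(1-\lambda)\mu I$ for $\lambda\in[0,1]$. Here $\mu$ is the least eigenvalue of $A$, and $\bar A$ is diagonal with entries $A_{ii}-\sum_{k\ne i}|A_{ik}|$. We have $\mu\le A_{11}=2-n$, and $\bar A_{ii}=2-n$ for $i\ge2$. So the principal submatrix of $A-Q_\lambda$ on $\{2,\dots,n\}$ dominates $(n-2)I$. By (19),

$$\gamma^{\rm B}(Q_\lambda)\ge(n-1)(n-2)\qquad\text{for every }\lambda\in[0,1].$$

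## 4 Conclusion and open questions

We have found, up to absolute constants, the largest factor by which the worst-case gap can grow when the diagonal matrix in the conditions of [1] is fixed in advance. It is $r+\log\log n$ for box constraints with at most $r$ positive diagonal entries, and $\log\log n$ for binary constraints. One semidefinite program in $A$ produces a matrix that meets these bounds. For each $A$, its worst-case gap is also at most twice that of the best fixed matrix.

Three questions remain. The first is whether Theorem 2.1 holds with a moderate constant. The second is how many fixed diagonal matrices are needed to come within a constant factor of $\Gamma(A)$. The third is whether a similar result holds when products of different bound constraints are added to the relaxation, a case that our argument does not cover.

## References

1. Jeyakumar, V., Rubinov, A.M., Wu, Z.Y.: Sufficient global optimality conditions for non-convex quadratic minimization problems with box constraints. J. Global Optim. **36**, 471–481 (2006)
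2. Beck, A., Teboulle, M.: Global optimality conditions for quadratic optimization problems with binary constraints. SIAM J. Optim. **11**, 179–188 (2000)
3. Adjiman, C.S., Dallwig, S., Floudas, C.A., Neumaier, A.: A global optimization method, αBB, for general twice-differentiable constrained NLPs I. Theoretical advances. Comput. Chem. Eng. **22**, 1137–1158 (1998)
4. Poljak, S., Rendl, F., Wolkowicz, H.: A recipe for semidefinite relaxation for (0,1)-quadratic programming. J. Global Optim. **7**, 51–73 (1995)
5. Dong, H.: Relaxing nonconvex quadratic functions by multiple adaptive diagonal perturbations. arXiv:1403.5317 (2014)
6. Anstreicher, K.M.: On convex relaxations for quadratically constrained quadratic programming. Math. Program. **136**, 233–251 (2012)
7. Nohra, C.J., Raghunathan, A.U., Sahinidis, N.V.: SDP-quality bounds via convex quadratic relaxations for global optimization of mixed-integer quadratic programs. arXiv:2106.13721 (2021)
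8. Malik, U., Jaimoukha, I.M., Halikias, G.D., Gungah, S.K.: On the gap between the quadratic integer programming problem and its semidefinite relaxation. Math. Program. **107**, 505–515 (2006)
9. Sun, X., Liu, C., Li, D., Gao, J.: On duality gap in binary quadratic programming. J. Global Optim. **53**, 255–269 (2012)
10. Boland, N., Dey, S.S., Kalinowski, T., Molinaro, M., Rigterink, F.: Bounding the gap between the McCormick relaxation and the convex hull for bilinear functions. arXiv:1507.08703 (2015)
11. Ledoux, M., Talagrand, M.: Probability in Banach Spaces. Springer, Berlin (1991)
12. Meir, R., Zhang, T.: Generalization error bounds for Bayesian mixture algorithms. J. Mach. Learn. Res. **4**, 839–860 (2003)
13. Rudelson, M., Vershynin, R.: Sampling from large matrices: an approach through geometric functional analysis. J. ACM **54**(4), Article 21 (2007)
14. Larsen, K.G.: Constructive discrepancy minimization with hereditary L2 guarantees. arXiv:1711.02860 (2017)
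15. Lovász, L., Spencer, J., Vesztergombi, K.: Discrepancy of set-systems and matrices. European J. Combin. **7**, 151–160 (1986)
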